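# Speedy Model Selection Without Copula Families: Six Variables and No More

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning the structure of a copula graphical model requires the copula entropy of many small sets of variables. Within one totally positive family, Spearman's rho ranks these entropies correctly, but it does not compare different families. We show that no family needs to be chosen. For up to six variables, one near-linear-time rank statistic matches the average log-likelihood of the true, unknown copula up to $o_P(n^{-1/2})$. We assume only total positivity and a growth condition that the standard families satisfy. The density may be discontinuous, unbounded, and not bounded away from zero. The number six is sharp: from seven variables on, every estimator is polynomially slower. As a consequence, trees and networks with up to five parents per variable can be selected at the parametric rate, whatever mix of such copulas generated the data.

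## 1 Introduction

Copula graphical models [Kirshner, 2007, Elidan, 2010] describe a high-dimensional density through a graph and a collection of low-dimensional copulas. The merit of a candidate edge or parent set is determined by negative copula entropies,
$$I(c)=\int c\log c .$$
The usual way to evaluate $I(c)$ is to fit several copula families to each candidate. This is slow, and it is inconsistent if none of the families is correct.

Elidan [2012] proposed ranking edges by Spearman's $\rho_s$ instead. Tenzer and Elidan [2013] justified this within any concordance-ordered family whose densities are totally positive of order 2 (TP2), and later extended the monotonicity to multivariate families [Tenzer and Elidan, 2016]. Their goal, however, was to mix families, and there the monotonicity fails. Their speedy model selection method bridges the gap with a prior for each family. It performs well empirically but has no guarantee.

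Nonparametric estimators avoid families by assuming smoothness. For densities bounded away from zero, the parametric rate over a Hölder class requires $d/4$ derivatives in dimension $d$ [Birgé and Massart, 1995, Laurent, 1996]. Without the lower bound the problem is harder [Han et al., 2020]. The efficient estimator of Berrett et al. [2019], the linear-time estimator of Noshad et al. [2018] and the forest learner of Liu et al. [2011] all rely on smoothness. Under total positivity, the closest work is that of Hütter et al. [2020], who estimate a bivariate density that is also Hölder and bounded above and below.

In this work we show that total positivity can replace both the family and the smoothness, and we determine exactly how far this goes. First, for $d\le6$ we construct a fast rank statistic that is asymptotically indistinguishable from the score computed by an oracle that knows the copula and the marginals. Second, we prove that for $d\ge7$ no estimator attains the rate $n^{-1/2}$.

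The threshold has a simple origin. We expand $I(c)$ over dyadic grids with $2^{j_i}$ intervals on axis $i$. Total positivity forces the term of such a grid to decay like $2^{-j_1-j_2-j_3}$, where $j_1,j_2,j_3$ are the *three* finest resolutions. Accuracy $n^{-1/2}$ therefore calls for grids with up to $n^{d/6}$ cells, and $n$ samples can just support these when $d=6$.

Several of our tools are borrowed. The expansion applies the sparse grid combination technique [Griebel et al., 1992] to entropy, and its terms are interaction informations [McGill, 1954]. Dyadic $2\times2$ tables were used for independence testing by Ma and Mao [2019], and harmonic-number entropy estimates go back to Grassberger [1988]. The corner odds ratio appears as a complexity measure in Hütter et al. [2020]. Our lower bound builds on the random-sign perturbations of Birgé and Massart [1995].

## 2 Background

In this section we recall the scores used in structure learning and define the class of copulas that we study.

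### 2.1 Copula Entropy and Structure Scores

Let $X=(X_1,\dots,X_d)$ have continuous marginals $F_i$, and put $U_i=F_i(X_i)$. The density $c$ of $U$ is the copula density, and we write $P$ for the law of $U$. For $d=2$, $I(c)$ is the mutual information. Given $n$ independent samples, an oracle that knows $c$ and the $F_i$ would estimate $I(c)$ by
$$L_n=\frac1n\sum_{m=1}^n\log c(U[m]).$$

For a set $S$ of variables, let $I_S$ be the negative entropy of its copula, with $I_S=0$ if $|S|\le1$. A directed acyclic graph $\mathcal G$ with parent sets $Pa_v$ has
$$Score(\mathcal G)=\sum_v\big(I_{\{v\}\cup Pa_v}-I_{Pa_v}\big).$$
Up to a term that does not depend on $\mathcal G$, this is the expected log-likelihood of the best model with structure $\mathcal G$.

### 2.2 Total Positivity

**Definition 2.1:** A positive function $c$ is MTP2 if $c(u\vee v)\,c(u\wedge v)\ge c(u)\,c(v)$ for all $u,v$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.

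We use two standard facts [Karlin and Rinott, 1980]. If each axis is cut into intervals, the table of cell probabilities of an MTP2 density is MTP2. Also, under an MTP2 density on a box, increasing functions are nonnegatively correlated (the FKG inequality).

**Definition 2.2:** Let $w(u)=\prod_iu_i(1-u_i)$ and $A\ge2$. The class $\mathcal T_d(A)$ consists of the densities $c$ on $(0,1)^d$ whose univariate marginals are identically one, which are MTP2 after replacing some of the $u_i$ by $1-u_i$, and which satisfy
$$\exp\big(-A|\log w|^A\big)\le c\le A\,w^{-5/6}.\tag{1}$$

For $d=2$ the reflections cover both the TP2 and the reverse regular (RR2) cases. Condition (1) allows tail dependence.

**Example 2.3:** For $d\le6$, each of the following copulas lies in $\mathcal T_d(A)$ for some $A$:

- the nondegenerate Gaussian copulas that are MTP2 up to reflections, which include all bivariate ones;
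- the Gumbel and Joe copulas;
- the Clayton and Frank copulas with $\theta>0$;
- the Ali-Mikhail-Haq copulas with $0\le\theta<1$;
- the bivariate Farlie-Gumbel-Morgenstern (FGM) copulas with $|\theta|<1$.

This is verified in Appendix 7.2.

## 3 A Dimension Threshold for the Copula Entropy

We now state the main result. Part (a) is proved in Section 4 and part (b) in Section 5.

**Theorem 3.1:** Fix $A\ge2$.

**(a)** Let $2\le d\le6$. There is an estimator $\hat I$, computable from ranks and fair coin tosses in time $O(n\log^{d+1}n)$ without knowledge of $A$, such that for every $\varepsilon>0$,
$$\sup_{c\in\mathcal T_d(A)}\Pr\big(\sqrt n\,|\hat I-L_n|>\varepsilon\big)\to0 .$$
In particular, $\sqrt n\,(\hat I-I(c))$ converges in law to $N(0,\operatorname{Var}\log c(U))$.

**(b)** Let $d\ge7$ and
$$\beta_d=\frac{3(2d+5)}{(d+2)(d+6)}<\frac12 .$$
There is $\kappa_d>0$ with the following property. For all large $n$ and every estimator $\tilde I$, rank-based or not, some distribution with copula density $c\in\mathcal T_d(A)$ and $1/2\le c\le2$ has
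$$\Pr\big(|\tilde I-I(c)|\ge\kappa_d\,n^{-\beta_d}\big)\ge1/4 .$$

For example, $\beta_7=19/39$. Part (a) says that, to first order, knowing the correct copula would not change the score. It yields a guarantee for structure selection in which the data need not follow any of the candidate graphs.

**Corollary 3.2:** Let $k\le5$. Consider $V$ variables such that any $d$ of them, $2\le d\le k+1$, have a copula density in $\mathcal T_d(A)$. There is $C=C(A)$ such that, for $0<\varepsilon<1$ and $n\ge C\log(V/\varepsilon)$, estimated scores with the following property can be computed in time $O(V^{k+1}n\log^{k+2}n)$. With probability at least $1-\varepsilon$, their maximizer $\hat{\mathcal G}$ over any collection of graphs with at most $k$ parents per variable satisfies
$$Score(\hat{\mathcal G})\ge\max_{\mathcal G}Score(\mathcal G)-CV\sqrt{\log(V/\varepsilon)/n}.$$

**Proof:** By (1), $\operatorname{Var}\log c(U)$ is bounded over the class. Hence, on $n'$ samples with $n'$ large, $\hat I$ has error $O(n'^{-1/2})$ with probability at least $3/4$. Split the data into $O(\log(V/\varepsilon))$ groups and estimate each $I_S$ by the median over the groups. Hoeffding's inequality and a union bound over $S$ give the claim. ∎

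For trees the maximizer is a maximum spanning tree, so the entire procedure takes time $V^2n$ up to logarithms. This is the order of the direct computation of all Spearman correlations. A comparable guarantee for finite alphabets is given by Bhattacharyya et al. [2021].

**Observation 3.3:** If total positivity is weakened to positive quadrant dependence, then no estimator is uniformly consistent, even for $d=2$.

**Proof:** Start from the FGM density with $\theta=1/2$. Cut $[1/4,3/4]^2$ into small squares, and add to each a $2\times2$ checkerboard of height $1/4$ with an independent random sign. The distribution function changes only on $[1/4,3/4]^2$, by an amount that vanishes with the mesh, so quadrant dependence is preserved. For a fine mesh, $I$ increases by at least a fixed constant. Averaged over the signs, the density of the sample is unchanged unless two points share a square, an event whose probability vanishes with the mesh. ∎

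## 4 A Family-Free Estimator

In this section $2\le d\le6$ and $n$ is large. We write $a\lesssim b$ if $a\le C(\log n)^Cb$, with $C$ depending only on $A$. The estimator uses only ranks, so we may assume that $X=U$.

### 4.1 Construction

Split the data into two pilot samples of size $n_0=\lfloor n/\log n\rfloor$ and a main sample of size $N=n-2n_0$. Let $J=\lfloor0.501\log_2n\rfloor$ and $K=2^J$.

**The grid.** Let $g$ be the probability density proportional to $(u(1-u))^{-5/6}$ on $[1/K,1-1/K]$. Let $a_0<\dots<a_K$ be its quantiles of orders $0,1/K,\dots,1$. Cut each axis at the order statistics of ranks $\lceil n_0a_k\rceil$ in the first pilot sample. The outermost cuts bound a box $\Omega$.

Merging neighbors dyadically gives $2^r$ *intervals of level $r$* on each axis, for $0\le r\le J$. Each has a *nominal* counterpart whose endpoints are among the $a_k$. For $j\in\{0,\dots,J\}^d$, a *cell of level $j$* is a product of intervals of levels $j_1,\dots,j_d$.

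We write $|j|=\sum_i j_i$ and $\operatorname{supp}j=\{i:j_i>0\}$. We let $\operatorname{top}(j)$ be the sum of the three largest entries of $j$, or $|j|$ if $d=2$. The *parents* at level $j$ are the cells $R$ of level $j-1_{\operatorname{supp}j}$. Each parent is a $2\times\dots\times2$ table of cells of level $j$, indexed by the last binary digits of their indices.

**The expansion.** For a function $F$ of the level, put
$$\Delta F(j)=\sum_{T\subseteq\operatorname{supp}j}(-1)^{|T|}F(j-1_T),\qquad\text{so that}\qquad\sum_j\Delta F(j)=F(J,\dots,J).$$
Let $S(j)=\sum_QP(Q)\log P(Q)$, summed over the cells of level $j$, and let $D_j=\Delta S(j)$. We estimate $D_j$ for the levels in
$$\mathcal J=\{j:\ |\operatorname{supp}j|\ge2,\ \operatorname{top}(j)\le J\}.$$
Let $\mathcal J_1$ consist of the $j\in\mathcal J$ with $2^{|j|}\le n^{0.999}$, and let $\mathcal J_2=\mathcal J\setminus\mathcal J_1$. If $d\le5$, then $|j|\le5J/3$ on $\mathcal J$, so $\mathcal J_2$ is empty.

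**The estimator.** Fix $j\in\mathcal J_1$ and $T\subseteq\operatorname{supp}j$. Assign each main sample point in $\Omega$ to its cell of level $j$. For each $i\in T$, replace the last binary digit of the point's $i$th index by an independent fair coin. Let $N_Q^T$ be the resulting counts. With $H_k$ the $k$th harmonic number, $H_0=0$, and $G(k)=k(H_k-1)$, set
$$\hat D_j=\frac1N\sum_{T\subseteq\operatorname{supp}j}(-1)^{|T|}\sum_QG(N_Q^T).$$
The coins put all terms on the same grid, which lets their biases cancel. For $j\in\mathcal J_2$, the estimate $\hat D_j$ is defined in Appendix 7.1. Finally,
$$\hat I=\sum_{j\in\mathcal J}\hat D_j .$$
There are $O(\log^dn)$ levels and each requires $O(1)$ sorts, which gives the running time.

**Properties of the grid.** A nominal interval of level $r$ has length at least a constant times $2^{-r}K^{-5/6}$. Spacings of uniform order statistics are Beta distributed. By Bernstein's inequality and a union bound, the following holds with probability tending to one, uniformly in $c$. Every interval $\Lambda$ of every level $r$ satisfies
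$$\Big|\frac{|\Lambda|}{\text{nominal length}}-1\Big|\lesssim\Big(\frac{2^rK^{5/6}}{n}\Big)^{1/2}\le2^{r/2}n^{-0.29},\tag{2}$$
and the two discarded end intervals of each axis have length $(1+o(1))/K$. The right side of (2) is at most $n^{-0.03}$.

We condition on such a grid from now on. These properties, and the estimator given the grid, are invariant under reflections. We may therefore assume that $c$ is MTP2.

The piecewise linear map from nominal to actual cuts has slopes in $[1/2,2]$. Hence $\int_\Lambda(u(1-u))^{-5/6}du\lesssim2^{-r}$, and in particular $|\Lambda|\lesssim2^{-r}$. Together with (1), this gives
$$P(Q)\lesssim2^{-|j|}\text{ at level }j,\qquad P(\Omega^c)\lesssim1/K,\qquad|\log c|\lesssim1\text{ on }\Omega.\tag{3}$$
Let $\eta(\Lambda)$ be the absolute log ratio of the lengths of the two children of $\Lambda$. The total variation of $\log g$ is $O(\log n)$, so (2) gives
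$$\sum_{\Lambda\text{ of level }r}\eta(\Lambda)\lesssim1+2^{3r/2}n^{-0.29}.\tag{4}$$

### 4.2 Total Positivity Implies Fast Decay

Write a point as $(x,z)$, where $x$ is its $i$th coordinate. For a box $B=B_i\times B_{-i}\subseteq\Omega$, taken closed, define
$$\rho_i(B)=\sup_{x,x'\in B_i;\ z,z'\in B_{-i}}\log\frac{c(x',z')\,c(x,z)}{c(x',z)\,c(x,z')}.$$
For $x<x'$, the ratio $c(x',z)/c(x,z)$ increases in $z$. The supremum is therefore attained at the endpoints of $B_i$ and the bottom and top corners of $B_{-i}$. It follows that $\rho_i$ is additive when $B_i$ is split. By (3), $\rho_i(\Omega)\lesssim1$.

For a parent $R$ and distinct $i,k\in\operatorname{supp}j$, let $\theta_{ik}(R)\ge0$ be the largest log odds ratio among the $2\times2$ subtables of $R$ in coordinates $i,k$.

**Lemma 4.1:**

(i) There are nonnegative additive interval functions $t_i$ with $t_i(\Omega_i)\lesssim1$ such that $|\log c(x',z)-\log c(x,z)|\le t_i([x,x'])$ on $\Omega$.

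(ii) We have $\theta_{ik}(R)\le\rho_i(R)$. If the box $B$ is a union of parents, and all sides of $R$ other than $R_i$ and $R_k$ are fixed, then $\sum_{R\subseteq B}\theta_{ik}(R)\le2^d\rho_i(B)$.

**Proof:** (i) Let $z^-,z^+$ be the bottom and top corners of $\Omega_{-i}$. Factor $m(x)=\int_{\Omega_{-i}}c(x,z)\,dz$ as $m_1(x)m_2(x)$, where
$$m_1(x)=\Pr(U_{-i}\ge z^-\mid U_i=x),\qquad m_2(x)=\Pr(U_{-i}\le z^+\mid U_{-i}\ge z^-,\,U_i=x).$$
Raising $x$ multiplies the conditional density by an increasing function. By the FKG inequality, $m_1$ increases and $m_2$ decreases. Both lie between $m$ and $1$, and $|\log m|\lesssim1$.

The ratio $m(x')/m(x)$ is a weighted average of the ratios $c(x',z)/c(x,z)$ over $z\in\Omega_{-i}$. We may therefore take
$$t_i([x,x'])=\rho_i([x,x']\times\Omega_{-i})+\log\frac{m_1(x')}{m_1(x)}+\log\frac{m_2(x)}{m_2(x')}.$$

(ii) Fix the cell indices in all coordinates other than $i,k$. The remaining cells of $B$ form a TP2 matrix. Its adjacent log odds ratios are nonnegative, and they sum to the log odds ratio of its four corner cells. Integrating the pointwise inequality that defines $\rho_i(B)$ bounds this by $\rho_i(B)$. Taking $B=R$ gives the first claim. Summing over the last digits of the fixed indices gives the second. ∎

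The next lemma controls a single table. Give $\{0,1\}^s$, $2\le s\le6$, a product probability measure with expectation $\mathsf E$. Let $\mathsf E_T$ average over the coordinates in $T$.

Let $p$ be a positive function on $\{0,1\}^s$, and let $\theta_{ik}$ bound its absolute log odds ratios in coordinates $i,k$. Let $\tau_i\in[0,1]$ be such that, if $\tau_i<1$, flipping coordinate $i$ changes $\log p$ by at most $\tau_i$. Put
$$\sigma_{ik}=\theta_{ik}+\tau_i\tau_k,\qquad\Gamma=\begin{cases}\sigma_{12},&s=2,\\ \sigma_{12}\tau_3+\sigma_{13}\tau_2+\sigma_{23}\tau_1,&s\ge3.\end{cases}$$
Any three coordinates may play the roles of $1,2,3$.

**Lemma 4.2:** Let $\alpha\in\{0,1\}$. Suppose that $|y^k\Phi^{(k)}(y)|\le My^\alpha$ on $[\min p,\max p]$ for $k=0,\dots,3$. Then, for an absolute constant $C$,
$$\Big|\sum_T(-1)^{|T|}\,\mathsf E\,\Phi(\mathsf E_Tp)\Big|\le CM(\mathsf Ep)^\alpha\,\Gamma .$$

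**Proof:** Let $\nabla_i=\mathrm{Id}-\mathsf E_{\{i\}}$. If $\tau_i<1$, and for the second bound also $\tau_k<1$, then
$$|\nabla_ip|\le C\tau_i\,p,\qquad|\nabla_i\nabla_kp|\le C\sigma_{ik}\,p.\tag{5}$$
The second bound follows from the identity $1-e^a-e^b+e^{a+b+\theta}=(e^a-1)(e^b-1)+e^{a+b}(e^\theta-1)$, in which $|a|\le\tau_i$, $|b|\le\tau_k$ and $|\theta|\le\min(2,\theta_{ik})$.

Let $F=\{i\le\min(s,3):\tau_i<1\}$. By the triangle inequality, it suffices to fix $T_0=T\setminus F$ and sum over $T\cap F$. Replace $p$ by $\mathsf E_{T_0}p$. This preserves (5) and the ratio bounds in the coordinates of $F$.

For $\xi\in[0,1]^F$, let $q=\prod_{i\in F}(\mathsf E_{\{i\}}+\xi_i\nabla_i)\,p$. Then $\mathsf Eq=\mathsf Ep$ and $e^{-3}p\le q\le e^3p$. Derivatives in $\xi$ thus satisfy $|\partial_iq|\le C\tau_iq$ and $|\partial_{ik}q|\le C\sigma_{ik}q$. The sum to be bounded equals $\int\mathsf E\,\partial_F\Phi(q)\,d\xi$.

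If $F$ is $\emptyset$, $\{i\}$ or $\{i,k\}$, the chain rule bounds it by $CM(\mathsf Ep)^\alpha$ times $1$, $\tau_i$ or $\sigma_{ik}$, respectively. Each of these is at most $\Gamma$, because the other $\tau$'s in $\Gamma$ equal one.

If $F=\{1,2,3\}$, then
$$\partial_F\Phi(q)=\Phi'''\,\partial_1q\,\partial_2q\,\partial_3q+\Phi''\,(\partial_{12}q\,\partial_3q+\partial_{13}q\,\partial_2q+\partial_{23}q\,\partial_1q)+\Phi'\,\nabla_1\nabla_2\nabla_3p .$$
The first two terms are at most $CMq^\alpha\Gamma$ in absolute value. Since $\nabla_3$ is self-adjoint, the last term has mean $\mathsf E[\nabla_3\Phi'(q)\cdot\nabla_1\nabla_2p]$. The mean value theorem gives $|\nabla_3\Phi'(q)|\le CM\tau_3q^{\alpha-1}$, and (5) completes the proof. ∎

In all our applications, $\tau_i$ depends only on the side $R_i$ of the parent. Put $\bar\tau_i=1+\sum_{R_i}\tau_i$, with $\bar\tau_i=1$ for coordinates outside $\operatorname{supp}j$. Sum each $\sigma_{ik}$ over $R_i,R_k$ first, using Lemma 4.1(ii). If the coordinates are ordered so that $j_1\ge j_2\ge\cdots$, we obtain
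$$\sum_R\Gamma(R)\lesssim\bar\tau_1\bar\tau_2\bar\tau_3\,2^{|j|-\operatorname{top}(j)}.\tag{6}$$

Let $c_Q=P(Q)/|Q|$, where $|Q|$ is the volume. Let $\lambda_j$ equal $\log c_Q$ on each cell $Q$ of level $j$, and zero outside $\Omega$. Put $\psi=\sum_{j\in\mathcal J_1}\Delta\lambda_j$.

**Lemma 4.3:** If $|\operatorname{supp}j|\ge2$, then $|D_j|\lesssim2^{-\operatorname{top}(j)}$. Moreover,
$$\Big|I(c)-\sum_{j\in\mathcal J}D_j\Big|\lesssim n^{-0.501},\qquad E_P(\log c-\psi)^2\lesssim n^{-0.16}.$$

**Proof:** When $|\operatorname{supp}j|\ge2$, the operator $\Delta$ annihilates functions of a single $j_i$. The volume terms therefore cancel, and $D_j=E_P\Delta\lambda_j$.

In each parent, apply Lemma 4.2 with $p=(c_Q)$, weights $|Q|/|R|$, $\Phi(y)=y\log y$, $\alpha=1$ and $\tau_i=\min(1,t_i(R_i))$. Here $M\lesssim1$ and $\bar\tau_i\lesssim1$. By (3) and (6),
$$|D_j|\lesssim\sum_RP(R)\Gamma(R)\lesssim2^{-\operatorname{top}(j)}.$$

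For the other two claims, write $\log c=(\log c-\lambda_{(J,\dots,J)})+\sum_j\Delta\lambda_j$ and consider three groups of terms.

**The remainder.** Inside $\Omega$, $|\log c-\lambda_{(J,\dots,J)}|$ is at most $\sum_it_i(Q_i)$, where $Q$ is the finest cell containing the point. Each $Q_i$ has probability $\lesssim1/K$, so the first two absolute moments over $\Omega$ are $\lesssim1/K$. The same holds over $\Omega^c$, by (1), (3) and the exponential tail of $|\log w(U)|$.

**Levels with $|\operatorname{supp}j|\le1$.** Uniformity of the marginals gives $\lambda_j\le C/K$. The inequality $y\log y\ge y-1$ gives $E_P\lambda_j\ge P(\Omega)-|\Omega|\ge-C/K$. Since $|\lambda_j|\lesssim1$, the first two absolute moments are again $\lesssim1/K$.

**The other levels.** Those outside $\mathcal J$ have $|D_j|\lesssim1/K$. Those outside $\mathcal J_1$ have some $j_i\ge0.16\log_2n$. Differencing in that coordinate gives $|\Delta\lambda_j|\le2^dt_i(R_i)$ on $R$, so $E_P(\Delta\lambda_j)^2\lesssim2^{-j_i}\le n^{-0.16}$.

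The number of levels is $\lesssim1$, so summing proves both claims. ∎

### 4.3 Estimating a Single Level

Let $P_N$ denote the average over the main sample.

**Lemma 4.4:** For $j\in\mathcal J_1$,
$$|E\hat D_j-D_j|\lesssim n^{-0.5005},\qquad\operatorname{Var}\big(\hat D_j-P_N\Delta\lambda_j\big)\lesssim n^{-1.001}.$$

**Proof:** Use uniform weights within each parent, and let $p=(P(Q))$. Then $N_Q^T$ is binomial with parameters $N$ and $p_Q^T=(\mathsf E_Tp)(Q)$. Note that $G(k+1)-G(k)=H_k$.

**Bias.** For $0<y\le1$,
$$\frac{d}{dy}\,\frac{E\,G(\mathrm{Bin}(N,y))}{N}=E\,H_{\mathrm{Bin}(N-1,y)}=\sum_{r=1}^{N-1}\frac{1-(1-y)^r}{r}.$$
Hence $E\,G(\mathrm{Bin}(N,y))/N$ equals an affine function of $y$ plus $y\log y+b(y)$, where
$$b(y)=-\sum_{r\ge N}\frac{(1-y)^{r+1}}{r(r+1)}.$$
We have $|b|\le1/N$, $0\le b'(y)\le1/(Ny)$ and $b''(y)=-(1-y)^{N-1}/y$. Thus $|y^kb^{(k)}(y)|\le C/N$ for $k\le3$.

The affine part cancels in the alternating sum over $T$. Also,
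$$\sum_Qp_Q^T\log p_Q^T=S(j-1_T)-|T|P(\Omega)\log2,\tag{7}$$
and the alternating sum of (7) is $D_j$. The bias therefore comes from $b$ alone. Apply Lemma 4.2 with $\Phi=b$, $\alpha=0$ and
$$\tau_i=\min\big(1,\ t_i(R_i)+\eta(R_i)\big).\tag{8}$$

Let $y_1\ge\dots\ge y_6$ be the numbers $j_i/\log_2n$, padded with zeros. By (4) and (6), the bias is $\lesssim n^{\zeta-1}$, where
$$\zeta=\sum_{i\le3}(1.5y_i-0.29)_++y_4+y_5+y_6 .$$
If $1.5y_1\le0.29$, then $\zeta\le\frac12\sum_iy_i\le0.4995$. Otherwise, use $y_1+y_2+y_3\le0.501$, which implies $1.5y_3<0.29$. Then
$$\zeta\le(1.5y_1-0.29)+1.5(y_2-y_3)+3y_3=1.5(y_1+y_2+y_3)-0.29<0.47 .$$

**Variance.** Let $\gamma$ be Euler's constant, and put
$$Z_T=\sum_Q\Big[G(N_Q^T)-N_Q^T\big(\gamma+\log(Np_Q^T)\big)\Big].$$
The value of $p^T$ at a sample point does not depend on that point's coins. It follows that
$$\hat D_j-P_N\Delta\lambda_j=\frac1N\sum_T(-1)^{|T|}Z_T .$$

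Deleting a point that was assigned to $Q$ changes $Z_T$ by $H_{N'}-\gamma-\log\mu$, where $\mu=Np_Q^T$ and $N'\sim\mathrm{Bin}(N-1,p_Q^T)$. We use three elementary bounds:
$$|H_k-\gamma-\log(k+1)|\le\frac1{k+1},\qquad\log^2x\le x-2+\frac1x,\qquad E\frac1{N'+1}\le\frac1\mu .$$
With $x=(N'+1)/\mu$, they show that the change has second moment at most $4/\mu$. The Efron-Stein inequality now gives
$$\operatorname{Var}Z_T\le N\sum_Qp_Q^T\cdot\frac4{Np_Q^T}=4\cdot2^{|j|}\le4n^{0.999}.\qquad∎$$

The levels in $\mathcal J_2$ occur only for $d=6$. They have about $n$ cells, so their noise would be of order $n^{-1/2}$. In Appendix 7.1 we use coarse odds ratios to certify that most of these cells can be ignored, and we prove the following.

**Lemma 4.5:** On an event of the second pilot sample whose probability tends to one uniformly in $c$, every $j\in\mathcal J_2$ satisfies $E(\hat D_j-D_j)^2\lesssim n^{-1.008}$, the expectation being over the main sample.

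**Proof of Theorem 3.1(a):** Sum Lemmas 4.4 and 4.5 over the levels and then apply Lemma 4.3. Uniformly over $\mathcal T_d(A)$,
$$\hat I=\sum_{j\in\mathcal J}D_j+(P_N-P)\psi+o_P(n^{-1/2})=P_N\log c+o_P(n^{-1/2}).$$
Finally, $P_N\log c-L_n$ has mean zero and variance $(1/N-1/n)\operatorname{Var}\log c(U)=o(1/n)$. ∎

## 5 Seven Variables Are Too Many

We now prove Theorem 3.1(b). A convex kink along a hyperplane $\sum_ix_i=\text{const}$ makes all mixed second derivatives large and positive. It can therefore carry fine oscillations without violating total positivity. We also hide the position of the kink, which is what defeats the parametric rate at $d=7$. In this section constants depend only on $d$, and no logarithms are suppressed.

**Proof of Theorem 3.1(b):** For a small constant $\varepsilon_0>0$, define $\ell$ and $h$ by
$$n\ell^{d+2}=1,\qquad n^2h^{d+6}=\varepsilon_0\ell .$$
Then $\ell^d\ll h\ll\ell$ and $h^3\asymp n^{-\beta_d}\gg n^{-1/2}$.

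**Kinks.** On $[0,1]^d$, let $s(x)=\sum_ix_i-d/2$. Let $\Psi_r(t)=C_0(\sqrt{r^2+t^2}-r)$, with $C_0$ chosen so that $\Psi_r''\ge1/r$ for $|t|\le dr$. This function is convex and $C_0$-Lipschitz.

Choose $\asymp\ell^{1-d}$ disjoint cubes $B$ of side $\ell$ centered on $\{s=0\}$. The *core* of $B$ is the concentric cube of side $\ell/2$. Let $\chi_B$ be a rescaled copy of a fixed smooth cutoff with values in $[0,1]$, supported in $B$ and equal to one on the core. Let $Y\subset[0,\ell/8]$ consist of $\asymp\ell/h$ points spaced $2dh$ apart. For $y\in Y$, put
$$k_{B,y}=\chi_B\,\Psi_h(s-y).$$

**Bumps.** For each $B$ and $y$, choose $m\asymp(\ell/h)^{d-1}$ disjoint cubes of side $h$ in the core, centered on $\{s=y\}$. Cubes belonging to different $y$ are disjoint.

Fix a smooth $\phi\not\equiv0$ supported in $[-1/2,1/2]^d$, with second derivatives bounded by one. Require that $\phi$ change sign when arguments 1 and 2 are swapped, and also when arguments 3 and 4 are swapped. Let $b_{B,y}$ be the sum of the bumps $\pm h\phi((x-x_0)/h)$ over the $m$ centers $x_0$, with independent uniform signs. By the two antisymmetries, each bump is orthogonal to every function of $s$ and has zero univariate marginals.

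**Two priors.** Independently for each $B$, declare $B$ active with probability $1/2$ and draw $y_B$ uniformly from $Y$. For $\iota\in\{0,1\}$, set
$$f_\iota=1+\kappa\Big\{s^2+C_1\Psi_\ell(s)+\sum_{B\text{ active}}\big(k_{B,y_B}+\iota\,b_{B,y_B}\big)\Big\}.$$
Under prior $\iota$, the data have density proportional to $f_\iota$.

**Total positivity.** The expression in braces and its gradient are bounded by a constant. On $B$, each mixed second derivative of $k_{B,y}$ is at least $\chi_B\Psi_h''(s-y)-C/\ell$. The first term is at least $1/h$ on the bumps, so it absorbs their derivatives. The term $-C/\ell$ is absorbed by $C_1\Psi_\ell''(s)$ when $C_1$ is large.

Thus $\partial_{ik}f_\iota\ge2\kappa$, whereas $\partial_if_\iota\,\partial_kf_\iota=O(\kappa^2)$. For a small constant $\kappa$, it follows that $\partial_{ik}\log f_\iota>0$ for $i\ne k$, so $f_\iota$ is MTP2. Its copula density is MTP2 as well. For small $\kappa$ both lie in $[1/2,2]$, so (1) holds.

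**The entropies are separated.** Write $I(f)$ for the negative copula entropy of $f/\int f$. On functions with values in $[1/2,2]$, this is Lipschitz in $L^1$. Changing the state of one cube changes $f_0$ by $O(\ell^{d+1})$ in $L^1$. By the Efron-Stein inequality,
$$\operatorname{Var}I(f_0)=O(\ell^{1-d}\ell^{2d+2})=O(\ell/n)=o(h^6).$$

Couple $f_0$ and $f_1$ by using the same kinks. They have the same mass and the same marginals, so
$$I(f_1)-I(f_0)=\frac{\int(f_1\log f_1-f_0\log f_0)}{\int f_0}.$$
On each core $f_0$ is a function of $s$, so the first-order Taylor term vanishes. By strong convexity, the difference is at least a constant times $\int(f_1-f_0)^2$. With probability tending to one, at least a third of the cubes are active. This integral is then of order $\ell^{1-d}mh^{d+2}\asymp h^3$.

**The priors are indistinguishable.** Suppose that we observe a Poisson process of intensity $4nf_\iota$. With probability tending to one it has at least $n$ points, from which an i.i.d. sample of size $n$ can be drawn. Its restrictions to the different cubes are independent, and outside the cubes the two priors agree.

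Fix a cube $B$ and drop it from the notation. Let $\mathbb Q_\iota$ be the law of the process on $B$ under prior $\iota$. Let $\mathbb P_*$ be its law when $B$ is inactive, with intensity $4nf_*$. Put
$$\langle a,a'\rangle=4n\kappa^2\int_B\frac{aa'}{f_*}.$$
If $L_a$ is the likelihood ratio of the intensity $4n(f_*+\kappa a)$ to $\mathbb P_*$, then $E_*L_aL_{a'}=e^{\langle a,a'\rangle}$.

On the core, $f_*$ and all the kinks are functions of $s$, so every bump is orthogonal to every kink. Since $\mathbb Q_0\ge\mathbb P_*/2$, expanding the square gives
$$\chi^2(\mathbb Q_1\|\mathbb Q_0)\le\frac1{2|Y|^2}\sum_{y,y'}e^{\langle k_y,k_{y'}\rangle}\Big(Ee^{\langle b_y,b'_{y'}\rangle}-1\Big),$$
where $b'$ is an independent copy of $b$.

Terms with $y\ne y'$ vanish, and $\langle k_y,k_y\rangle=O(n\ell^{d+2})=O(1)$. A single bump has squared norm $\xi=O(nh^{d+2})$, and
$$m\xi^2=O(\ell^{d-1}n^2h^{d+5})=O(\varepsilon_0\ell^d/h)=o(1).$$
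Therefore
$$\chi^2(\mathbb Q_1\|\mathbb Q_0)\le C\,\frac h\ell\,\big((\cosh\xi)^m-1\big)=O(\varepsilon_0\ell^{d-1}).$$

There are $O(\ell^{1-d})$ cubes. For small $\varepsilon_0$, the two laws of the entire process are thus within $1/10$ in total variation. An estimator accurate to a small multiple of $h^3$ with probability above $3/4$ would test the two priors with total error at most $1/2+o(1)$. This is impossible. ∎

## 6 Summary and Future Work

Total positivity entered speedy model selection as a condition for ranking edges within one copula family. We have shown that it makes the family unnecessary. For up to six variables, a near-linear-time rank statistic reproduces the log-likelihood of the true copula to first order. From seven variables on, the parametric rate is unattainable. Trees and networks with up to five parents can therefore be scored at the parametric rate with an unknown mix of totally positive copulas.

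The results are asymptotic. The exponents were chosen to keep the proofs short, and we have not evaluated the estimator experimentally, so a practical version will need tuning. Two theoretical questions remain open. The first is the exact minimax rate for $d\ge7$, where we give only a lower bound. The second is whether the lower bound on $c$ in (1) can be removed, which would admit copulas that vanish on part of the cube.

## 7 Appendix

### 7.1 The Sixth Variable

We now define $\hat D_j$ for $j\in\mathcal J_2$ and prove Lemma 4.5. Here $d=6$, and the conventions of Section 4 apply. The constraints $\operatorname{top}(j)\le J$ and $2^{|j|}>n^{0.999}$ imply, for distinct $i,k,l$,
$$0.16\le\frac{j_i}{\log_2n}\le0.17,\qquad2^{|j|}\le n^{1.002},\qquad2^{-j_i-j_k-j_l}\le\omega:=n^{-0.498}.$$
We take $\tau_i$ from (8). By (4), $\bar\tau_i\lesssim1$ for every $i$.

Let $j_0=\lfloor(\log_2n)/20\rfloor$ and, in this appendix, $\ell=2^{-j_0}\asymp n^{-1/20}$. A *block* is a cell of level $(j_0,\dots,j_0)$. It contains $\nu=2^{|j|-6}\ell^6$ parents. For an interior block $B$, let $B^*$ be the union of the $3^6$ blocks that equal or touch it. Let $\hat P$ be the empirical law of the second pilot sample.

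Call $B$ *admissible* if it is interior and every block in $B^*$ has $\hat P$-mass at least $\ell^{49/8}$. For such $B$, put
$$\hat\rho(B)=\max\log\frac{\hat P(\Lambda'\times Z')\,\hat P(\Lambda\times Z)}{\hat P(\Lambda'\times Z)\,\hat P(\Lambda\times Z')}.$$
The maximum is over pairs of blocks $\Lambda\times Z$ and $\Lambda'\times Z'$ in $B^*$, where $\Lambda,\Lambda'$ are the sides on axis 1. We *keep* $B$ if it is admissible and $\hat\rho(B)>\ell^{3/2}$.

Give each cell of a parent $R$ the sign $\pm1$ according to the parity of the sum of its six last digits. Let $N_R$ be the number of main sample points in $R$, and let $W_R$ be the sum of their signs. Define
$$\hat D_j=\sum_{B\text{ kept}}\ \sum_{R\subseteq B}\frac{\nu\,(W_R^2-N_R)}{2N(N-1)\,\hat P(B)}.$$

**Proof of Lemma 4.5:** By Bernstein's inequality, with probability tending to one every block satisfies
$$|\hat P(B)-P(B)|\le\ell^2\max\big(P(B),\ell^{49/8}\big).$$
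We condition on such a pilot sample.

**Few blocks are kept.** For admissible $B$,
$$\rho_1(B)-O(\ell^2)\le\hat\rho(B)\le\rho_1(B^*)+O(\ell^2).\tag{9}$$
Both bounds follow by integrating pointwise bounds on the cross ratio. For the lower bound, take $\Lambda,\Lambda'$ on either side of $B_1$, and $Z,Z'$ diagonally below and above $B_{-1}$.

Next, for every $i$,
$$\sum_{B\text{ interior}}\rho_i(B^*)\lesssim\ell^{-4}.\tag{10}$$
To see this, split the interior blocks into $O(\ell^{-4})$ groups. Within a group, the index of $B_i$ is fixed modulo 3, and the index vector of $B_{-i}$ moves in steps of $(3,\dots,3)$. The corresponding terms are mixed increments of $\log c$ over nonoverlapping rectangles in the product of axis $i$ with an increasing chain. By total positivity they sum to at most $\rho_i(\Omega)$.

By (9) and (10), the number of kept blocks is $\lesssim\ell^{-11/2}$. This is a fraction $\lesssim\ell^{1/2}$ of all blocks.

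**The term $D_j$ is nearly quadratic.** Let $a_R$ be the signed sum of the cell probabilities of $R$, and let $v_R=a_R^2/(2P(R))$. Expand the table in the characters $\chi_T$ of $\{0,1\}^6$:
$$p=\frac{P(R)}{64}(1+z),\qquad z=\sum_{T\ne\emptyset}z_T\chi_T .$$
From (5) and $|z_T|\le1$, we get $|z_T|\le C\tau_i$ for $i\in T$, and $|z_T|\le C\sigma_{ik}$ for distinct $i,k\in T$. Since $z_{\{1,\dots,6\}}=a_R/P(R)$, for distinct $i,k,l$ we have
$$v_R\le CP(R)\,\sigma_{ik}\tau_l,\qquad v_R\le CP(R)\,\sigma_{12}\sigma_{34}.\tag{11}$$
Let $\Gamma_4$ be the sum of $\sigma_{ik}\tau_l\tau_m$ over distinct $i,k,l,m$. Summing as in (6) gives
$$\sum_Rv_R\lesssim\omega,\qquad\sum_RP(R)\Gamma_4(R)\lesssim n^{-0.64}.$$

By (7), the contribution of $R$ to $D_j$ is $P(R)\sum_T(-1)^{|T|}\mathsf E\,\Phi(1+\mathsf E_Tz)$, with $\Phi(y)=y\log y$. We claim that it differs from $v_R$ by $\lesssim P(R)\Gamma_4$.

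Let $\tau_0$ be a small absolute constant. If some $\tau_m>\tau_0$, the claim follows from Lemma 4.2 and (11), applied with three coordinates other than $m$.

Otherwise, expand $\Phi$ in a power series at 1. A product $z_{T_1}\cdots z_{T_r}$ survives the expectation and the alternating sum only if every coordinate lies in a positive even number of the sets. For $r=2$ this leaves exactly $v_R$.

For $r\ge3$, consider the bipartite incidence graph between coordinates and factors. Each of the six coordinates has degree at least two, and each factor has degree at least one, so no two vertices cover all the edges. By König's theorem there is a matching of size three. Assign a fourth coordinate to any factor that contains it. The three or four factors used have product at most $C\Gamma_4$, and every other factor is at most $C\tau_0$. There are at most $63^r$ products of length $r$, so for small $\tau_0$ their total is $O(\Gamma_4)$.

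This proves the claim, and hence
$$\Big|D_j-\sum_Rv_R\Big|\lesssim n^{-0.64}.$$

**The discarded blocks are negligible.** Call an interval of level $j_0$ on axis $i$ *rough* in either of two cases:

- it is the first or the last interval;
- over it and its two neighbors, $t_i$ plus the oscillation of $\log g$ on the nominal counterparts exceeds $\ell^{1/2}$.

A fraction $\lesssim\ell^{1/2}$ of the intervals on each axis is rough. Call a block rough if one of its sides is. Apply the first bound in (11) with three coordinates other than the rough one. It shows that rough blocks contribute $\lesssim\ell^{1/2}\omega$ to $\sum_Rv_R$.

Now let $B$ be a block that is not rough. By Lemma 4.1(i) and (2), all blocks in $B^*$ have comparable probabilities, and
$$P(R)=\big(1+O(\ell^{1/2})\big)\,P(B)/\nu\qquad\text{for }R\subseteq B.\tag{12}$$
If $B$ is not admissible, it follows that $P(R)\lesssim\ell^{1/8}2^{-|j|}$. By (11), such blocks contribute $\lesssim\ell^{1/8}\omega$ in total.

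If $B$ is admissible but not kept, then $\rho_1(B)\le2\ell^{3/2}$ by (9). The second bound in (11) gives $v_R\le CP(R)(\theta_{12}\theta_{34}+\Gamma_4)$. Bound $\theta_{12}(R)$ by $\rho_1(R_1\times B_{-1})$. Then sum over $R_3,R_4$ using Lemma 4.1(ii), over $R_1$ using additivity, and finally over $R_2,R_5,R_6$. This yields
$$\sum_{R\subseteq B}P(R)\,\theta_{12}\theta_{34}\lesssim2^{-|j|}\,\rho_3(B)\,\rho_1(B)\,\ell^3\,2^{j_2+j_5+j_6}\lesssim\omega\,\ell^{9/2}\rho_3(B).$$
By (10), the sum over all such blocks is $\lesssim\ell^{1/2}\omega$.

**The kept blocks are estimated accurately.** For a parent $R$ in a kept block $B$, let $\pi_R=\nu P(R)/\hat P(B)$. Then $E\hat D_j=\sum\pi_Rv_R$, summed over these parents. By (3) and admissibility, $\pi_R\lesssim\ell^{-1/8}$. If $B$ is not rough, (12) gives $\pi_R=1+O(\ell^{1/2})$. Together with the previous steps, this gives
$$|E\hat D_j-D_j|\lesssim\ell^{1/8}\omega+n^{-0.64}\lesssim n^{-0.504}.$$
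Finally, $\hat D_j$ is a U-statistic of order two. Hoeffding's variance formula, with sums over parents in kept blocks, gives
$$\operatorname{Var}\hat D_j\le\frac CN\sum\pi_R^2v_R+\frac C{N^2}\sum\pi_R^2\lesssim\ell^{-1/4}\Big(\frac\omega n+\frac{\ell^{1/2}\,2^{|j|}}{n^2}\Big)\lesssim n^{-1.01}.\qquad∎$$

### 7.2 Verification of Example 2.3

The total positivity of these families is known [Joe, 1997, Müller and Scarsini, 2005], so we check only (1). The FGM densities are bounded above and below.

**Gaussian copulas.** Let $z$ be the vector of normal scores and $\Sigma$ the correlation matrix. Then $\log c=\frac12z^\top(\mathrm{Id}-\Sigma^{-1})z+\text{const}$. The eigenvalues of $\Sigma$ are at most $d$, and $e^{|z|^2/2}\le1/w$. Hence $c\le Cw^{-(1-1/d)}$ and $\log c\ge-C|\log w|$.

**Archimedean copulas.** In each of the five families, the generator $\varphi$ is the inverse of the Laplace transform of a positive variable $W$. Therefore
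$$c(u)=E\prod_iW|\varphi'(u_i)|\,e^{-W\varphi(u_i)} .$$
Each factor has mean one and is at most $|\varphi'(u_i)|/\varphi(u_i)$. From the explicit generators, this ratio is at most $C/(u_i(1-u_i))$. Bound all factors but one in this way, and take the geometric mean over the choice of the exception. The result is $c\le Cw^{-(1-1/d)}\le Cw^{-5/6}$.

For the lower bound, restrict $W$ to a compact subinterval of $(0,\infty)$ that has positive probability. Except in the Clayton family, $\varphi(u)\le C(1+|\log u|)^C$ and $|\varphi'(u)|\ge(1-u)^C/C$, which gives (1). For the Clayton family, the inequality $\sum_iu_i^{-\theta}-d+1\le\prod_iu_i^{-\theta}$ and the closed form of the density give $c\ge\prod_iu_i^{\theta(d-1)}$. ∎

## References

T. Berrett, R. Samworth, and M. Yuan. Efficient multivariate entropy estimation via k-nearest neighbour distances. *Annals of Statistics*, 47, 2019.

A. Bhattacharyya, S. Gayen, E. Price, and N. V. Vinodchandran. Near-optimal learning of tree-structured distributions by Chow-Liu. In *STOC*, 2021.

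L. Birgé and P. Massart. Estimation of integral functionals of a density. *Annals of Statistics*, 23, 1995.

G. Elidan. Copula Bayesian networks. In *NIPS*, 2010.

G. Elidan. Lightning-speed structure learning of nonlinear continuous networks. In *AISTATS*, 2012.

P. Grassberger. Finite sample corrections to entropy and dimension estimates. *Physics Letters A*, 128, 1988.

M. Griebel, M. Schneider, and C. Zenger. A combination technique for the solution of sparse grid problems. In *Iterative Methods in Linear Algebra*, 1992.

Y. Han, J. Jiao, T. Weissman, and Y. Wu. Optimal rates of entropy estimation over Lipschitz balls. *Annals of Statistics*, 48, 2020.

J.-C. Hütter, C. Mao, P. Rigollet, and E. Robeva. Optimal rates for estimation of two-dimensional totally positive distributions. *Electronic Journal of Statistics*, 14, 2020.

H. Joe. *Multivariate Models and Dependence Concepts*. Chapman & Hall, 1997.

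S. Karlin and Y. Rinott. Classes of orderings of measures and related correlation inequalities I. *Journal of Multivariate Analysis*, 10, 1980.

S. Kirshner. Learning with tree-averaged densities and distributions. In *NIPS*, 2007.

B. Laurent. Efficient estimation of integral functionals of a density. *Annals of Statistics*, 24, 1996.

H. Liu, M. Xu, H. Gu, A. Gupta, J. Lafferty, and L. Wasserman. Forest density estimation. *Journal of Machine Learning Research*, 12, 2011.

L. Ma and J. Mao. Fisher exact scanning for dependency. *Journal of the American Statistical Association*, 114, 2019.

W. McGill. Multivariate information transmission. *Psychometrika*, 19, 1954.

A. Müller and M. Scarsini. Archimedean copulae and positive dependence. *Journal of Multivariate Analysis*, 93, 2005.

M. Noshad, Y. Zeng, and A. Hero. Scalable mutual information estimation using dependence graphs. arXiv:1801.09125, 2018.

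Y. Tenzer and G. Elidan. Speedy model selection (SMS) for copula models. In *UAI*, 2013. arXiv:1309.6867.

Y. Tenzer and G. Elidan. On the monotonicity of the copula entropy. arXiv:1611.06714, 2016.
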